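\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propn}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Stability of Planar Switched Linear Systems:\\ A Short Proof and a Correction of the Shevchenko--Liu Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the criterion of Shevchenko and Liu for uniform asymptotic stability under arbitrary switching among finitely many Hurwitz $2\times2$ matrices, with one necessary correction. A common Lyapunov function is obtained from a convex combination of two explicit functions of the polar angle. The original statement can fail in one degenerate configuration, as we show by example. Outside this configuration we prove it as stated. Once an extra ray is inserted in each of its sectors, we prove it for every finite family of Hurwitz matrices.
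\end{abstract}

\begin{keyword}
switched systems \sep arbitrary switching \sep stability theory \sep Lyapunov functions
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Many engineered systems alternate between several modes of operation on a schedule which is not known in advance. Stability of each mode does not guarantee stability of the whole, so one looks for conditions under which no schedule can destabilize the system (\cite{liberzon}).

The standard model is a switched system. Let $\cP=\{1,\dots,m\}$. A switching signal is a right-continuous, piecewise-constant function $\sigma:[0,\infty)\to\cP$ with finitely many jumps on each bounded interval. Given real $2\times2$ matrices $A_p$, $p\in\cP$, we consider
\begin{equation}\label{eq:sys}
\dot x(t)=A_{\sigma(t)}x(t),\qquad x(t)\in\RR^2 .
\end{equation}

Exact stability conditions in the plane go back to Filippov (\cite{filippov}), whose criterion for homogeneous differential inclusions consists of a pointwise condition and two integral inequalities; see \cite{gonzalez} for an application. For two linear subsystems, coordinate-invariant conditions were found in \cite{boscain} and reduced to four cases in \cite{bbm}, using normal forms and a worst trajectory. For any finite number of subsystems, Holcman and Margaliot (\cite{hm}) build a Lyapunov function from generalized first integrals, and Yang, Xiang and Lee (\cite{yxl}) study worst-case switching in polar coordinates. As noted in \cite{sl}, both papers impose an extra assumption on the subsystems. Protasov and Musaeva (\cite{pm}) approach planar systems through invariant norms.

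Recently, Shevchenko and Liu (\cite{sl}, Theorem 3.5) stated a criterion for an arbitrary finite family of Hurwitz matrices. They cut the plane into sectors along finitely many rays, and require a determinant inequality on each sector together with bounds on two products of growth factors. Their proof compares switched trajectories with extremal ones, first assuming that every sector can be crossed in both directions. That assumption is then removed by means of two auxiliary subsystems, a converse Lyapunov theorem (\cite{mp}) and a limiting argument for the perturbed rays.

Our proof rests on one observation. In polar coordinates, the requirement that $r\exp\int_0^\theta g$ decrease along every subsystem is a family of inequalities which are \emph{affine} in the function $g$. The stability conditions supply one explicit solution with positive mean and another with negative mean. Some convex combination of the two has mean zero, and so defines a single-valued Lyapunov function. This argument compares no trajectories and does not distinguish real from complex eigenvalues. It needs no normal forms, auxiliary subsystems, or existence theorems for Lyapunov functions or invariant norms.

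The ingredients have clear precedents. Conditions (A) and (B) of Section \ref{sec:angles-analysis} are Filippov's conditions in other notation, and we claim no novelty for them. We know that criterion from later accounts and have not seen its original proof; nothing below relies on it. Our two solutions are perturbations of piecewise first integrals of the kind used in \cite{hm}, and turning a direction field slightly to make it transversal is a classical device (\cite{duff}). The necessity arguments are the standard ones (\cite{liberzon,bbm,sl}). What we contribute is the convexity proof of sufficiency and a short, exact translation into the conditions of \cite{sl}.

The translation shows that Theorem 3.5 of \cite{sl} needs a correction. Its conditions can overlook a ray on which two vector fields are exactly opposed, and Example \ref{ex:counter} satisfies them without being uniformly asymptotically stable. Theorem \ref{thm:main} shows that such ``hidden'' rays are the only obstruction, and that inserting one more ray in each sector removes them. It therefore covers every finite family of Hurwitz matrices.

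The paper is organized as follows. Section \ref{sec:prelim} introduces the angles in which we work. Section \ref{sec:angles-analysis} constructs the Lyapunov function, and Section \ref{sec:rays} deduces the main theorem from two lemmas, whose proofs are in \ref{app:proofs}. Section \ref{sec:consequences}, which is not needed for the main theorem, treats nonlinear and homogeneous systems. Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions and definitions}

A switched system is \emph{uniformly asymptotically stable} (UAS) if there are $\delta>0$ and a class-$\mathcal{KL}$ function $\kappa$ such that $\|x(t)\|\le\kappa(\|x(0)\|,t)$ for all $t\ge0$, all switching signals and all solutions with $\|x(0)\|\le\delta$ (\cite{liberzon}). There is then a time $T>0$, independent of the signal, such that
\begin{equation}\label{eq:uas}
\|x(0)\|=\delta\quad\Longrightarrow\quad\|x(t)\|\le\delta/3\ \text{ for all }t\ge T .
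\end{equation}
For \eqref{eq:sys} we may take $\delta=1$ by linearity. Constant signals show that \eqref{eq:sys} can be UAS only if every $A_p$ is Hurwitz. As in \cite{sl}, we assume this throughout, and we write
\[
\Delta_{p,q}(x)=\det(A_px\mid A_qx).
\]

\subsection{Angles of the vector fields}

Let $u=u(\theta)=(\cos\theta,\sin\theta)^\top$ and $u^\perp=(-\sin\theta,\cos\theta)^\top$. Since $A_p$ is Hurwitz, $A_pu$ is never a nonnegative multiple of $u$. Hence there are unique smooth $2\pi$-periodic functions $v_p(\theta)>0$ and $\alpha_p(\theta)\in(-\pi,\pi)$ with
\begin{equation}\label{eq:angle}
A_pu=v_p\,(-\cos\alpha_p\;u+\sin\alpha_p\;u^\perp).
\end{equation}
Thus $\alpha_p$ measures the deviation of the velocity from the inward radial direction, and it vanishes exactly when $u$ is an eigenvector of $A_p$. A nonzero solution $x=ru(\theta)$ of $\dot x=A_px$ satisfies
\begin{equation}\label{eq:polar}
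\dot r/r=-v_p\cos\alpha_p,\qquad\dot\theta=v_p\sin\alpha_p .
\end{equation}
Computing determinants in the basis $(u,u^\perp)$ gives
\begin{equation}\label{eq:det}
\det(u\mid A_pu)=v_p\sin\alpha_p,\qquad\Delta_{p,q}(u)=v_pv_q\sin(\alpha_p-\alpha_q).
\end{equation}

With the convention $\cot0=+\infty$, define
\[
\alpha^\pm=\max\{0,\pm\alpha_1,\dots,\pm\alpha_m\},\qquad J^\pm=\int_0^{2\pi}\cot\alpha^\pm\,d\theta .
\]
The functions $\alpha^\pm$ are Lipschitz and their maxima are less than $\pi$, so $J^\pm\in(-\infty,+\infty]$. If $\alpha^\pm(\theta_0)=0$, then $\alpha^\pm(\theta)\le L|\theta-\theta_0|$ for some $L>0$. Therefore, for every compact interval $I$ of positive length,
\begin{equation}\label{eq:diverge}
\alpha^\pm\text{ has a zero in }I\quad\Longrightarrow\quad\int_I\cot\alpha^\pm\,d\theta=+\infty .
\end{equation}

\section{Stability analysis}

\subsection{Analysis in terms of angles}\label{sec:angles-analysis}

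We first work with two conditions which do not mention sectors:
\begin{itemize}
\item[(A)] $\alpha^+(\theta)+\alpha^-(\theta)<\pi$ for all $\theta$.
\item[(B)] $J^+>0$ and $J^->0$.
\end{itemize}
Since $|\alpha_p|<\pi$ for each $p$, condition (A) is equivalent to $\alpha_p-\alpha_q<\pi$ for all $p$, $q$ and $\theta$.

\begin{propn}\label{prop:angles}
If {\rm(A)} and {\rm(B)} hold, then \eqref{eq:sys} is UAS, with a uniform exponential rate. If {\rm(A)} fails, then \eqref{eq:sys} is not UAS.
\end{propn}

\begin{proof}
Assume (A) and (B). Call a continuous $2\pi$-periodic function $g$ \emph{admissible} if
\[
\cos\alpha_p-g\sin\alpha_p>0\qquad\text{for all $p$ and $\theta$.}
\]
The admissible functions form a convex set. By (A) and compactness, $\alpha^++\alpha^-+\varepsilon<\pi$ everywhere for all small $\varepsilon>0$. Put
\[
\beta^\pm=\alpha^\pm+\varepsilon,\qquad g^\pm=\pm\cot\beta^\pm .
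\]
Since $-\alpha^-\le\alpha_p\le\alpha^+$, the angles $\beta^\pm$ and $\beta^\pm\mp\alpha_p$ lie in $(0,\pi)$. Hence
\[
\cos\alpha_p-g^\pm\sin\alpha_p=\frac{\sin(\beta^\pm\mp\alpha_p)}{\sin\beta^\pm}>0,
\]
so $g^+$ and $g^-$ are admissible. By monotone convergence, $\int_0^{2\pi}g^\pm\to\pm J^\pm$ as $\varepsilon\downarrow0$. By (B) we can fix $\varepsilon$ so that these two integrals have opposite signs. Some convex combination $g$ of $g^+$ and $g^-$ then has $\int_0^{2\pi}g=0$, and $g$ is admissible. The function
\begin{equation}\label{eq:V}
V(ru(\theta))=r\exp\int_0^\theta g(s)\,ds
\end{equation}
is thus well defined and $\mathcal C^1$ on $\RR^2\setminus\{0\}$, and $V(x)/\|x\|$ lies between two positive constants. By \eqref{eq:polar} and compactness, there is $c>0$ such that, along every subsystem,
\begin{equation}\label{eq:decay}
\frac{d}{dt}\log V=-v_p\,(\cos\alpha_p-g\sin\alpha_p)\le-c .
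\end{equation}
Therefore $\|x(t)\|\le Ke^{-ct}\|x(0)\|$, with $K$ independent of the signal and the solution.

Now suppose that (A) fails, so that $\alpha_p-\alpha_q\ge\pi$ at some $\theta$. At this angle $\alpha_p>0>\alpha_q$ and $\Delta_{p,q}(u)\le0$. The numbers $a=-v_q\sin\alpha_q$ and $b=v_p\sin\alpha_p$ are positive, and \eqref{eq:angle} gives $aA_pu+bA_qu=-\Delta_{p,q}(u)\,u$. Dividing by $a+b$, we find $\lambda\in(0,1)$ and $\mu\ge0$ with
\begin{equation}\label{eq:radial}
\lambda A_pu+(1-\lambda)A_qu=\mu u .
\end{equation}
The Lie product formula states that $(e^{X/k}e^{Y/k})^k\to e^{X+Y}$ as $k\to\infty$, for square matrices $X,Y$ (\cite{hall}, Chapter 2). For any $T>0$ it yields
\[
\big(e^{\lambda TA_p/k}\,e^{(1-\lambda)TA_q/k}\big)^ku\longrightarrow e^{\mu T}u .
\]
Each vector on the left is the value at time $T$ of a solution of \eqref{eq:sys} starting at $u$, and the limit has norm at least $1$. So \eqref{eq:uas} fails.
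\end{proof}

\begin{remark}
Geometrically, using $g^+$ or $g^-$ in \eqref{eq:V} gives level curves which are spirals, crossed towards the origin by every subsystem. The two families of spirals wind in opposite senses, and averaging their logarithmic slopes closes them up.
\end{remark}

\subsection{Analysis in terms of rays and weights}\label{sec:rays}

We now recall the objects of \cite{sl}, in slightly greater generality. Let $\cS=\{S_{[1]},\dots,S_{[n]}\}$, $n\ge1$, be a family of rays from the origin (with the origin removed), numbered counterclockwise modulo $n$. Call $\cS$ \emph{adapted} if each of the quadratic forms $\det(x\mid A_px)$ and $\Delta_{p,q}(x)$ either vanishes identically or has all of its zeros $x\neq0$ on these rays. The family in \cite{sl} is adapted: it consists of the eigenrays, the zero rays of the $\Delta_{p,q}$, and the boundary rays of some auxiliary cones (or of one arbitrary ray if there are none of these).

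Let $\theta_i$ be the angle of $S_{[i]}$, with $\theta_i<\theta_{i+1}$ and $\theta_{i+n}=\theta_i+2\pi$. The $i$th \emph{sector} is the set of $x\ne0$ with angle in the closed interval $I_i=[\theta_i,\theta_{i+1}]$. By \eqref{eq:det} and continuity, an adapted family has the following property:
\begin{itemize}
\item[($*$)] On the interior of $I_i$, each of the functions $\alpha_p$, $\alpha_p-\alpha_q$ and $\alpha_p-\alpha_q-\pi$ is everywhere positive, everywhere negative, or identically zero.
\end{itemize}

Let $\cP^+_{[i]}$ be the set of $p$ for which solutions of $\dot x=A_px$ cross the $i$th sector counterclockwise, from $S_{[i]}$ to $S_{[i+1]}$, in finite time. If $\cP^+_{[i]}\ne\emptyset$, the \emph{weight} $w([i],[i+1])$ is the largest factor by which such a crossing multiplies the norm. Otherwise this weight does not exist. Clockwise crossings of the same sector define $\cP^-_{[i+1]}$ and $w([i+1],[i])$. (For $n\le2$ the notation is understood to record the sector and the direction.) The conditions of Theorem 3.5 of \cite{sl} are:
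\begin{itemize}
\item[(C1)] For every $i$, every $p\in\cP^+_{[i]}$ and every $q\in\cP^-_{[i+1]}$, the form $\Delta_{p,q}$ is positive on the $i$th sector, boundary rays included.
\item[(C2)] Each of the products $\prod_{i=1}^nw([i],[i+1])$ and $\prod_{i=1}^nw([i+1],[i])$ is less than $1$ whenever all of its factors exist.
\end{itemize}

The next two lemmas relate these conditions to (A) and (B). They are proved in \ref{app:proofs}.

\begin{lemma}\label{lem:weights}
Let $\cS$ be adapted. Then $\exp(-\int_{I_i}\cot\alpha^+\,d\theta)$ equals $w([i],[i+1])$ if this weight exists, and equals $0$ otherwise. The same holds for $\alpha^-$ and $w([i+1],[i])$.
\end{lemma}

In other words, a missing weight is a weight equal to zero. This is why sectors which cannot be crossed need no separate treatment.

Condition (C1) tests only subsystems which cross a whole sector, and there is one situation it can miss. Call the ray $S_{[i]}$ \emph{hidden} if there are $p,q\in\cP$ such that:
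\begin{itemize}
\item[(H1)] $A_px$ and $A_qx$ have opposite directions for $x\in S_{[i]}$;
\item[(H2)] $\Delta_{p,q}>0$ in the interiors of both sectors adjacent to $S_{[i]}$;
\item[(H3)] each of $S_{[i-1]}$ and $S_{[i+1]}$ is an eigenray of $A_p$ or of $A_q$.
\end{itemize}
This configuration is degenerate, since (H1) and (H2) force the discriminant of $\Delta_{p,q}$ to vanish.

\begin{lemma}\label{lem:hidden}
Let $\cS$ be adapted. Then {\rm(A)} holds if and only if {\rm(C1)} holds and no ray is hidden.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $A_1,\dots,A_m$ be Hurwitz $2\times2$ matrices and let $\cS$ be an adapted family of rays.
\begin{enumerate}
\item If no ray of $\cS$ is hidden, then \eqref{eq:sys} is UAS if and only if {\rm(C1)} and {\rm(C2)} hold.
\item If some ray of $\cS$ is hidden, then \eqref{eq:sys} is not UAS.
\item Inserting one new ray in the interior of each sector of $\cS$ gives an adapted family with no hidden ray. For that family, {\rm(C1)} and {\rm(C2)} are always necessary and sufficient for \eqref{eq:sys} to be UAS.
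\end{enumerate}
\end{theorem}

\begin{proof}
For 1, Lemma \ref{lem:hidden} shows that (C1) is equivalent to (A). By Lemma \ref{lem:weights}, $e^{-J^\pm}$ is the corresponding product of weights if they all exist, and is $0$ otherwise. So (C2) is equivalent to (B). Proposition \ref{prop:angles} now gives sufficiency, and also the necessity of (C1). If (C2) fails, travel around the origin in the offending direction, using in each sector a subsystem which attains the weight. Crossing times do not depend on the radius, so the signal is periodic. Each revolution multiplies the norm by at least $1$, so \eqref{eq:sys} is not UAS.

For 2, condition (A) fails by Lemma \ref{lem:hidden}, and Proposition \ref{prop:angles} applies.

For 3, adding rays keeps a family adapted. Suppose that a ray of the larger family is hidden, with indices $p,q$. By (H1) and (H2) it is a zero ray of the nonzero form $\Delta_{p,q}$. It therefore belongs to $\cS$, and its neighbours are new. By (H3), one of the two matrices has an eigenray outside $\cS$. As $\cS$ is adapted, $\alpha_p\equiv0$ or $\alpha_q\equiv0$. Then $|\alpha_p-\alpha_q|<\pi$, which contradicts (H1).
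\end{proof}

\begin{remark}
In \cite{sl}, scalar matrices and positive multiples of other matrices are discarded at the outset. This does not affect (C1) or (C2), since a scalar matrix crosses no sector and positive multiples have the same angle function.
\end{remark}

The hypothesis in part 1 cannot be dropped, even for the particular rays chosen in \cite{sl}.

\begin{example}\label{ex:counter}
Let
\[
A_1=\begin{pmatrix}-1&0\\0&-2\end{pmatrix},\qquad A_2=\begin{pmatrix}5&-4\\8&-6\end{pmatrix}.
\]
The matrix $A_1$ is symmetric with distinct negative eigenvalues, and $A_2$ has eigenvalues $(-1\pm i\sqrt7)/2$. Matrices of these two types contribute no auxiliary cones in Section 3.1 of \cite{sl}. We compute
\[
\Delta_{2,1}(x)=8(x_1-x_2)^2,\qquad\det(x\mid A_2x)=8x_1^2-11x_1x_2+4x_2^2>0\quad(x\ne0).
\]
The family of \cite{sl} thus consists of the six rays on the coordinate axes and on the line $x_1=x_2$.

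Every sector has an eigenray of $A_1$ on its boundary, so the first subsystem crosses no sector. The second crosses all of them counterclockwise. Hence (C1) is vacuous and no clockwise weight exists. The counterclockwise weights multiply to $e^{-2\pi/\sqrt7}<1$, the contraction of $\dot x=A_2x$ over one revolution. So (C2) holds as well.

However, $A_1(1,1)^\top=(-1,-2)^\top=-A_2(1,1)^\top$. The two diagonal rays are hidden, and the system is not UAS. This agrees with Theorem 1 of \cite{bbm}, where the pair falls under case S3. \qed
\end{example}

\begin{remark}
The affected step of \cite{sl} is in its Appendix B. The auxiliary subsystems introduce new rays. Two of the original subsystems may then cross a smaller sector in opposite directions, and (C1) for the old sectors need not cover that pair.
\end{remark}

\section{Consequences of the construction}\label{sec:consequences}

In this section we consider $\mathcal C^1$ vector fields $f_1,\dots,f_m$ on $\RR^2$ and the system
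\begin{equation}\label{eq:nonlinear}
\dot x(t)=f_{\sigma(t)}(x(t)).
\end{equation}

\subsection{An application to nonlinear switched systems}

Since \eqref{eq:V} is a strict Lyapunov function, the stability half of Theorem 4.2 of \cite{sl} follows, in corrected form, without a converse Lyapunov theorem.

\begin{corollary}
Suppose that $f_p(0)=0$ and that $A_p=Df_p(0)$ is Hurwitz for all $p$. If {\rm(C1)} and {\rm(C2)} hold for an adapted family with no hidden ray, then \eqref{eq:nonlinear} is locally uniformly exponentially stable.
\end{corollary}

\begin{proof}
Conditions (A) and (B) hold, so \eqref{eq:decay} gives $\nabla V(x)\cdot A_px\le-cV(x)$. The gradient $\nabla V$ is continuous and homogeneous of degree zero, hence bounded. Also $f_p(x)-A_px=o(\|x\|)$. Thus $\nabla V\cdot f_p\le-cV/2$ for all $p$ in a punctured neighbourhood of the origin.
\end{proof}

\subsection{Extension to homogeneous switched systems}

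Suppose that $f_p(sx)=s^df_p(x)$ for all $s>0$, with a common degree $d\ge1$, and that each subsystem is asymptotically stable. Corollary 4.5 of \cite{sl} is phrased in terms of the matrices $Df_p(0)$. These vanish when $d>1$, so we work with the fields themselves.

Asymptotic stability rules out $f_p(u)=\mu u$ with $\mu\ge0$. We may therefore define $v_p$, $\alpha_p$, $\alpha^\pm$ and $J^\pm$ as in Section \ref{sec:prelim}, with $f_p(u)$ in place of $A_pu$. The $\alpha_p$ are $\mathcal C^1$, so \eqref{eq:diverge} still holds, and the right-hand sides of \eqref{eq:polar} are multiplied by $r^{d-1}$. We recover the following form of Filippov's criterion.

\begin{corollary}
Let $f_1,\dots,f_m$ be $\mathcal C^1$, homogeneous of a common degree $d\ge1$, and individually asymptotically stable. Then \eqref{eq:nonlinear} is UAS if and only if {\rm(A)} and {\rm(B)} hold.
\end{corollary}

\begin{proof}
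Under (A) and (B), the function \eqref{eq:V} satisfies $\dot V\le-cr^{d-1}V\le-c'V^d$ for some $c'>0$, which gives UAS. Conversely, assume UAS and take $\delta,T$ as in \eqref{eq:uas}. Solutions with $\|x(0)\|=\delta$ stay in a fixed ball, so their speeds and angular speeds are uniformly bounded.

Suppose that (A) fails. As in \eqref{eq:radial}, some convex combination $h=\lambda f_p+(1-\lambda)f_q$ has $h(u)=\mu u$ with $\mu\ge0$. Let $x_k$ start at $\delta u$ and alternate between $p$ and $q$ for times $\lambda/k$ and $(1-\lambda)/k$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on $[0,T]$ to some $y$. The indicator functions of the times spent in mode $p$ converge weakly to $\lambda$, so passing to the limit in the integral equation gives $\dot y=h(y)$. By uniqueness $y$ stays on the ray through $u$ and $\|y(T)\|\ge\delta$, contradicting \eqref{eq:uas}.

Suppose that $J^+\le0$; the case $J^-\le0$ is symmetric. By \eqref{eq:diverge}, $\alpha^+>0$ everywhere. Given $N\ge1$, uniform continuity lets us cut $[0,2\pi]$ into finitely many closed intervals, on each of which some $p$ satisfies $\alpha_p>0$ and $\cot\alpha_p\le\cot\alpha^++1/(2\pi N)$. Follow these subsystems for $N$ revolutions from $\delta u(0)$. The final norm is at least $\delta e^{-NJ^+-1}>\delta/3$. For large $N$ this takes longer than $T$, again contradicting \eqref{eq:uas}.
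\end{proof}

\section{Conclusion}\label{sec:conclusion}

For finitely many Hurwitz matrices in the plane, and in the absence of hidden rays, the conditions of \cite{sl} have a simple meaning. The first provides admissible functions $g$, and the second provides them with means of both signs. Convexity then yields a common Lyapunov function. Hidden rays can always be removed by subdividing the sectors once. The argument is specific to the plane, since it uses the fact that a continuous function on the circle is a derivative as soon as its mean vanishes.

\appendix

\section{Technical proofs from Section \ref{sec:rays}}\label{app:proofs}

The equation for $\theta$ in \eqref{eq:polar} is scalar, autonomous and smooth, so its solutions neither reach nor leave an equilibrium in finite time. Hence
\begin{equation}\label{eq:cross}
\cP^+_{[i]}=\{p:\alpha_p>0\text{ on }I_i\},\qquad\cP^-_{[i+1]}=\{q:\alpha_q<0\text{ on }I_i\}.
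\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
During a crossing by subsystem $p$ we have $d\log r/d\theta=-\cot\alpha_p$. In either direction, the crossing therefore multiplies the norm by $\exp(-\int_{I_i}\cot|\alpha_p|\,d\theta)$.

If $\alpha^+$ has a zero in $I_i$, then $\cP^+_{[i]}$ is empty by \eqref{eq:cross}, and $\int_{I_i}\cot\alpha^+\,d\theta=+\infty$ by \eqref{eq:diverge}. Suppose instead that $\alpha^+>0$ on $I_i$. By ($*$) and continuity, the functions $\alpha_p$ are totally ordered on $I_i$, so $\alpha^+=\alpha_p$ on $I_i$ for a single index $p$. This index belongs to $\cP^+_{[i]}$, and it gives the largest factor because $\cot$ is decreasing on $(0,\pi)$. For $\alpha^-$, replace each $\alpha_p$ by $-\alpha_p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hidden}]
Suppose that (A) holds. For $p\in\cP^+_{[i]}$ and $q\in\cP^-_{[i+1]}$ we have $0<\alpha_p-\alpha_q<\pi$ on $I_i$, so (C1) follows from \eqref{eq:det}. No ray is hidden, because (H1) requires $|\alpha_p-\alpha_q|=\pi$.

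Suppose now that (C1) holds and (A) fails; we find a hidden ray. Choose $p$, $q$ and $\theta^*$ such that $\varphi=\alpha_p-\alpha_q$ has $\varphi(\theta^*)\ge\pi$. At $\theta^*$ we have $\alpha_p>0>\alpha_q$ and $\Delta_{p,q}(u)\le0$.

Let $I$ be any of the intervals $I_i$ which contains $\theta^*$. By ($*$), $\alpha_p>0>\alpha_q$ on the interior of $I$. By (C1) and \eqref{eq:cross}, these inequalities cannot hold on all of $I$. So $\alpha_p$ or $\alpha_q$ vanishes at an endpoint $\theta'$ of $I$. Then $u(\theta')$ is an eigenvector of $A_p$ or $A_q$, and $\varphi(\theta')<\pi$. By ($*$) again, $0<\varphi<\pi$ on the interior of $I$, so $\Delta_{p,q}(u)>0$ there. It follows that $\theta^*$ is the other endpoint of $I$, and that $\varphi(\theta^*)=\pi$.

Thus $\theta^*$ is the angle of a ray of $\cS$, and this ray satisfies (H1). Applying the previous paragraph to both adjacent intervals gives (H2) and (H3).
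\end{proof}

\begin{thebibliography}{99}

\bibitem{bbm} M. Balde, U. Boscain, P. Mason, A note on stability conditions for planar switched systems, Internat. J. Control 82 (2009), 1882--1888.

\bibitem{boscain} U. Boscain, Stability of planar switched systems: the linear single input case, SIAM J. Control Optim. 41 (2002), 89--112.

\bibitem{duff} G. F. D. Duff, Limit-cycles and rotated vector fields, Ann. of Math. 57 (1953), 15--31.

\bibitem{filippov} A. F. Filippov, Stability conditions of homogeneous systems with arbitrary switches of the operating modes, Avtomat. i Telemekh. (1980), no. 8, 48--55; English translation in Autom. Remote Control 41, 1078--1085.

\bibitem{gonzalez} H. Gonz\'alez, Stability of second-order differential inclusions, Electron. J. Differential Equations 2011, no. 159, 1--14.

\bibitem{hall} B. C. Hall, Lie Groups, Lie Algebras, and Representations, 2nd ed., Springer, 2015.

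\bibitem{hm} D. Holcman, M. Margaliot, Stability analysis of second-order switched homogeneous systems, SIAM J. Control Optim. 41 (2003), 1609--1625.

\bibitem{liberzon} D. Liberzon, Switching in Systems and Control, Birkh\"auser, 2003.

\bibitem{mp} A. P. Molchanov, Ye. S. Pyatnitskiy, Criteria of asymptotic stability of differential and difference inclusions encountered in control theory, Systems Control Lett. 13 (1989), 59--64.

\bibitem{pm} V. Yu. Protasov, A. Musaeva, Second-order linear switching systems with arbitrary control sets: stability and invariant norms, preprint, 2024.

\bibitem{sl} I. O. Shevchenko, X. Liu, Stability and bifurcations of planar switched linear and homogeneous systems, arXiv:2607.12189, 2026.

\bibitem{yxl} Y. Yang, C. Xiang, T. H. Lee, Sufficient and necessary conditions for the stability of second-order switched linear systems under arbitrary switching, Internat. J. Control 85 (2012), 1977--1995.

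\end{thebibliography}

\end{document}
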